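# A dual method for the linearization of elastic bodies with internal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small-displacement Γ-limit of finite elasticity for a star-shaped body, clamped or free, with pointwise internal constraints. The constraints satisfy explicit nondegeneracy and semiboundedness conditions, and the strains tend uniformly to zero. In general the limit is not the linear constrained theory. It is a supremum over self-equilibrated reactions, confined to a convex set determined by the elastic moduli and the curvature of the constraint.

For one exact scalar constraint we prove more, without these conditions on the constraint and the strains. The linear theory is always valid for a free star-shaped body. For a clamped one it can be valid only if the constraint agrees to second order with incompressibility or with preservation of the distance between parallel material planes.

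**1. Introduction.** In the mechanics of constrained media, [19], both deformations and stresses are restricted. Naniewicz [13] studied the resulting system of variational inequalities, with a linear strain operator and two independently given restrictions. We ask when a linear constrained model is the limit of finite elasticity, and what restriction on stresses the true limit carries.

Without constraints, linear elasticity was obtained as a Γ-limit in [6]. The same holds for incompressible bodies, [10], [11]. For other constraints the linear theory has been derived by formal expansion, [9], and its well-posedness has been examined, [1], but we know of no convergence theorem.

Theorem 3.2 gives the limit for any number of exact or penalized constraints in a star-shaped body, under hypotheses (A.5)–(A.7) and for uniformly small strains. It shows that a constraint on deformations generates a constraint on stresses. For unrestricted strains it gives upper and lower bounds of the same form. These suffice for the results of Section 7 on the validity of the linear theory.

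The lower bounds use geometric rigidity, [8], as in [6], and Tartar's argument for quadratic forms, [17]. The upper bound combines convex duality with convex integration, [12], [14]. No closed range assumption such as that of [13], Theorem 6.4, is needed. Second-order obstructions due to self-stresses are familiar for bar frameworks, [3]. Related relaxation and duality effects occur in wrinkled membranes and shells, [4], [18].

**2. Notations.** Let $n\ge2$ and let $M$ be the space of real $n\times n$ matrices with the Euclidean product. The symmetric and skew parts of $H$ are $H^s$ and $H^a$, and $\rho(H)=\operatorname{dist}(I+H,SO(n))$. A function of $H$ is *objective* if it is unchanged when $I+H$ is multiplied on the left by a rotation. Integrals are over $\Omega$ unless otherwise indicated, and $\varepsilon\to0$ along an arbitrary sequence. We write $D(\cdot)$ for the domain of a convex function, a star for its conjugate, and $\operatorname{ind}$ for an indicator function.

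The following hypotheses are always in force.

(A.1) $\Omega\subset\mathbb R^n$ is a bounded domain, star-shaped with respect to a ball centred at $0$. Either $V=H^1_0(\Omega;\mathbb R^n)$ and $\mathcal V=C_c^\infty(\Omega;\mathbb R^n)$ (*clamped body*), or $V=H^1(\Omega;\mathbb R^n)$ and $\mathcal V=C^\infty(\overline\Omega;\mathbb R^n)$ (*free body*).

(A.2) $W\colon M\to[0,\infty]$ is Borel, objective and $C^2$ near $0$, with $W(0)=0$ and $W\ge c_0\rho^2$, $c_0>0$. We put $Q(H)=\frac12D^2W(0)[H,H]$, so that $Q(H)\ge c_0|H^s|^2$.

(A.3) $N\neq\{0\}$ is a space of symmetric matrices and $P\colon M\to N$ is the orthogonal projection. The constraint $G\colon M\to N$ is Borel, objective and $C^2$ near $0$, with $|G(H)|\le C(1+|H|^2)$ and
$$G(H)=PH+B(H)+o(|H|^2),$$
where $B$ is quadratic. We put $Lu=P\nabla u$ and $K=\operatorname{Ker}L\subset V$. For an $N$-valued field $\sigma$, the equation $L^*\sigma=0$ means that $\int\sigma\cdot\nabla v=0$ for all $v\in V$.

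(A.4) $\psi\colon N\to[0,\infty]$ is convex, lower semicontinuous and finite near $0$, with $\psi(0)=0$. Thus $\psi^*\ge0$, $\psi^*(0)=0$ and $|g|\le C(1+\psi^*(g))$.

Any system of smooth objective constraints that holds at $H=0$ and has independent differentials there takes the form (A.3) after a linear change of its values and a truncation.

We use the following consequence of the rigidity theorem ([8] for $p=2$, [5] for $1<p<\infty$), in which the bar denotes the mean over $\Omega$:
$$\|\nabla w-\overline{\nabla w}\|_p\le C\|\rho(\nabla w)\|_p,\qquad w\in W^{1,p}(\Omega;\mathbb R^n).\tag{2.1}$$

**3. The nonlinear problem and the limit problem.** Fix $z\in N$. To the deformation $x+\varepsilon u(x)+\varepsilon^2zx$, $u\in V$, we assign the energy
$$E_\varepsilon(u)=\int\Big[\varepsilon^{-2}W(H_\varepsilon(u))+\psi^*\big(\varepsilon^{-2}G(H_\varepsilon(u))\big)\Big],\qquad H_\varepsilon(u)=\varepsilon\nabla u+\varepsilon^2z .$$
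The matrix $z$ is a small prestrain applied before clamping.

The main case is $\psi=0$, which imposes the *exact constraint* $G=0$ a.e. A quadratic $\psi$ gives a penalty with modulus of order $\varepsilon^{-2}$. An indicator function $\psi$ prescribes an independent restriction on the reactions, in the spirit of [13].

For small $H$ put
$$\Lambda(H)=\{Z\in M:\ \operatorname{rank}Z\le1,\ DG(H)Z=0\},\qquad\Lambda=\Lambda(0).$$

DEFINITION 3.1. The sets of *stable reactions* and of *stable self-stresses* are
$$S=\{\sigma\in N:\ Q(Z)+\sigma\cdot B(Z)\ge0,\ \forall Z\in\Lambda\},$$
$$\Sigma=\Big\{\sigma\in L^\infty(\Omega;S):\ L^*\sigma=0,\ \int\psi(\sigma)<\infty\Big\}.$$
The *limit energy* is $E(u)=\infty$ for $u\notin K$, and for $u\in K$ it is
$$E(u)=\sup_{\sigma\in\Sigma}\Phi(u,\sigma),\qquad \Phi(u,\sigma)=\int\big[Q(\nabla u)+\sigma\cdot(B(\nabla u)+z)-\psi(\sigma)\big].\tag{3.1}$$

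Since $|Z^s|^2\ge\frac12|Z|^2$ on $\Lambda$, the set $S$ is a closed convex neighbourhood of $0$. We write $E^r$ for the functional obtained by restricting the supremum to $\|\sigma\|_\infty\le r$. In particular, $E^0$ is the energy of the linear constrained theory. On $K$ we put $J=E-E^0\ge0$.

Let
$$h=(\psi+\operatorname{ind}_S)^*\ge0,\qquad O=\operatorname{int}D(h)\subset N .$$
The upper bound needs three further hypotheses.

(A.5) $\operatorname{dist}(Z,\Lambda(H))\to0$ as $H\to0$, for every $Z\in\Lambda$.

(A.6) $z\in O$.

(A.7) There is a constant $C$ such that $\int\sigma\cdot B(\nabla w)\ge-C\|w\|_V^2$ for all $\sigma\in\Sigma$ and $w\in K$.

THEOREM 3.2. (i) *There is $r>0$ such that $u_\varepsilon\rightharpoonup u$ in $V$ implies $\liminf E_\varepsilon(u_\varepsilon)\ge E^r(u)$.*

(ii) *If in addition $\|\rho(H_\varepsilon(u_\varepsilon))\|_\infty\to0$, then $\liminf E_\varepsilon(u_\varepsilon)\ge E(u)$.*

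(iii) *Assume* (A.5), (A.6), *and let $\delta_\varepsilon\to0$, $\delta_\varepsilon/\varepsilon\to\infty$. For every $u\in K\cap\mathcal V$ there are Lipschitz maps $u_\varepsilon\rightharpoonup u$ in $V$ such that $\|H_\varepsilon(u_\varepsilon)\|_\infty\le\delta_\varepsilon$ for small $\varepsilon$ and $E_\varepsilon(u_\varepsilon)\to E(u)$. If* (A.7) *also holds, this is true for every $u\in V$.*

Thus, under (A.5)–(A.7), $E$ is the sequential weak Γ-limit of the energies $E_\varepsilon$ restricted to strains $\rho\le\delta_\varepsilon$. The theorem is proved in Sections 4 and 5. We first describe the scope of its hypotheses.

PROPOSITION 3.3. (a) *Hypothesis* (A.5) *holds if $\dim N=1$, and also if $G$ is linear in the Green strain, i.e. $G(H)=P(H+\frac12H^TH)$ near $0$. For almost every $N$ of a given dimension it holds for all $G$.*

(b) *Hypothesis* (A.6) *holds for every $z$ if $\psi^*$ is finite or $S\cap D(\psi)$ is bounded. For $\psi=0$ it means that $-z$ is interior to the convex cone generated by $B(\Lambda)$.*

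(c) *Hypothesis* (A.7) *holds if $S\cap D(\psi)$ is bounded. For a clamped body it also holds if $N$ is spanned by one invertible matrix, or if $G$ is linear in the Green strain.*

Proof. (a) The set of $Z$ with the property in (A.5) is closed and contains $0$. By the implicit function theorem it contains each $a\otimes\xi\in\Lambda$ at which $(a,\xi)\mapsto P(a\otimes\xi)$ is a submersion.

If $N=\mathbb Rc$, the only other points satisfy $ca=c\xi=0$. They are limits of the submersion points $(a,\xi+\lambda\xi')$, where $c\xi'\ne0$.

For symmetric matrices $c_i$, the map $(c_1,\dots,c_m,a,\xi)\mapsto(a\cdot c_i\xi)_i$ is a submersion where $a,\xi\ne0$. The parametric form of Sard's theorem gives the assertion about almost every $N$.

If $G$ is linear in the Green strain, then $DG(H)Z=P((I+H)^TZ)$, so $\Lambda(H)=(I+H)^{-T}\Lambda$.

(b) In the first two cases $h$ is finite. In general, put
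$$h_0(p)=\inf\Big\{\psi^*\Big(p+\sum_iB(Z_i)\Big)+\sum_iQ(Z_i)\Big\},\tag{3.2}$$
the infimum being over finite lists $Z_i\in\Lambda$. Joining two lists multiplied by $\sqrt\lambda$ and $\sqrt{1-\lambda}$ shows that $h_0$ is convex. Direct computation gives $h_0^*=\psi+\operatorname{ind}_S$. Hence $h$ is the lower semicontinuous hull of $h_0$, and
$$O=\operatorname{int}D(h_0),\qquad h=h_0\ \text{ on }O.\tag{3.3}$$
For $\psi=0$, the set $-D(h_0)$ is the cone in the statement.

(c) The first case is clear. Let the body be clamped and extend $w\in K$ by zero. The real and imaginary parts of $\hat w(\xi)\otimes\xi$ belong to $\Lambda$.

If $N=\mathbb Rc$ with $c$ invertible, every $\sigma\in\Sigma$ is constant. Plancherel's theorem then gives $\int\sigma\cdot B(\nabla w)\ge-\int Q(\nabla w)$.

In the last case we may suppose that $K$ contains some $w\neq0$. Since $\hat w$ is analytic, for a dense set of $\xi$ there is $a\ne0$ with $a\otimes\xi\in\Lambda$. As $\sigma\cdot B(a\otimes\xi)=\frac12|a|^2\,\xi\cdot\sigma\xi$, the eigenvalues of all $\sigma\in S$ have a common lower bound. Hence $\sigma\cdot B(H)=\frac12\sigma\cdot H^TH\ge-C|H|^2$. ■

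We shall need a smoothing operator. Let $t$ be close to $1$, with $t<1$ for a clamped body and $t>1$ for a free one. Let $\nu_t$ be a probability measure with smooth density supported in $|y|\le r_0|1-t|$, where $2r_0$ is the radius of the ball in (A.1). For these $y$, the sets $t\Omega+y$ (clamped body) or $(\Omega-y)/t$ (free body) lie in one compact subset of $\Omega$. Extending functions by zero, put
$$T_t\varphi(x)=\int_{\mathbb R^n}\varphi\big((x-y)/t\big)\,d\nu_t(y).$$
If $v\in V$, then $tT_tv\in\mathcal V$, its gradient in $\Omega$ is $T_t\nabla v$, and $tT_tv\to v$ in $V$ as $t\to1$. In particular, $K\cap\mathcal V$ is dense in $K$.

LEMMA 3.4. (a) *The supremum in* (3.1) *may be restricted to fields that are smooth on $\overline\Omega$ and, for a free body, compactly supported in $\Omega$.*

(b) *Under* (A.6) *and* (A.7), *$\limsup_{t\to1}E(tT_tu)\le E(u)$ for every $u\in K$.*

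Proof. If $\sigma\in\Sigma$, then $\sigma_y(x)=\sigma(tx+y)$ belongs to $\Sigma$. For a free body this uses the fact that the zero extension of $\sigma$ is divergence free in $\mathbb R^n$. The $\nu_t$-mean of $\sigma_y$ has the properties in (a) and tends to $\sigma$ boundedly and in $L^1$. By Jensen's inequality its $\psi$-integral is at most $t^{-n}\int\psi(\sigma)$. This proves (a).

For (b) put $u_y(x)=tu((x-y)/t)$ and $\tilde u=tT_tu$. These maps belong to $K$ and tend to $u$ in $V$, uniformly in $y$. For $\sigma\in\Sigma$, a change of variables gives
$$\int\big[\sigma\cdot(B(\nabla u_y)+z)-\psi(\sigma)\big]\le t^nJ(u)+h(z)\,|\Omega\setminus(t\Omega+y)|.$$
Since $B$ is quadratic, $B(\nabla\tilde u)$ is the $\nu_t$-mean of $B(\nabla u_y)-B(\nabla u_y-\nabla\tilde u)$. By (A.7),
$$J(\tilde u)\le t^nJ(u)+h(z)|1-t^n||\Omega|+C\sup_y\|u_y-\tilde u\|_V^2 .$$
Now let $t\to1$. ■

**4. Lower bounds.** Let $u_\varepsilon\rightharpoonup u$. Passing to a subsequence, we may assume that $E_\varepsilon(u_\varepsilon)$ has a finite limit. Write
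$$H_\varepsilon=H_\varepsilon(u_\varepsilon),\qquad X_\varepsilon=\varepsilon^{-1}H_\varepsilon-\nabla u,$$
so that $X_\varepsilon\rightharpoonup0$ in $L^2$.

By (A.4), $\|G(H_\varepsilon)\|_1\le C\varepsilon^2$. By (A.3), $|G(H)-PH|\le C|H|^2$ on $M$. Hence
$$\|PH_\varepsilon\|_1\le C\varepsilon^2,\tag{4.1}$$
and $u\in K$. For $\sigma\in\Sigma$ we have $\int\sigma\cdot PH_\varepsilon=\varepsilon^2\int\sigma\cdot z$. Fenchel's inequality therefore gives
$$E_\varepsilon(u_\varepsilon)\ge\varepsilon^{-2}\int\big[W(H_\varepsilon)+\sigma\cdot(G(H_\varepsilon)-PH_\varepsilon)\big]+\int[\sigma\cdot z-\psi(\sigma)].\tag{4.2}$$

Proof of Theorem 3.2 (i). Let $A_\varepsilon=\{|X_\varepsilon|+|\nabla u|\le\varepsilon^{-1/2}\}$. Then $|\Omega\setminus A_\varepsilon|\to0$ and $1_{A_\varepsilon}X_\varepsilon\rightharpoonup0$. Put
$$d_\varepsilon=\int_{A_\varepsilon}Q(X_\varepsilon)+\varepsilon^{-2}\int_{\Omega\setminus A_\varepsilon}W(H_\varepsilon).$$
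In (4.2) use Taylor's formula on $A_\varepsilon$, where $|H_\varepsilon|\le\sqrt\varepsilon$, and the quadratic bound on $G-P$ elsewhere. The terms bilinear in $\nabla u$ and $X_\varepsilon$ tend to zero, so
$$E_\varepsilon(u_\varepsilon)\ge\Phi(u,\sigma)+d_\varepsilon-C_1\|\sigma\|_\infty\|X_\varepsilon\|_2^2-o(1).$$

On $A_\varepsilon$ we have $\rho(\varepsilon X_\varepsilon)\le\varepsilon|X_\varepsilon^s|+C\varepsilon^{3/2}|X_\varepsilon|$. Elsewhere $\rho(\varepsilon X_\varepsilon)\le\rho(H_\varepsilon)+\varepsilon|\nabla u|$. The field $X_\varepsilon$ is a gradient whose mean tends to zero. Thus (2.1) and (A.2) give
$$\|X_\varepsilon\|_2^2\le C_2d_\varepsilon+o(1).$$
The positive constants $C_1,C_2$ depend only on $\Omega,W,G$. Take $r=1/(C_1C_2)$. ■

Proof of Theorem 3.2 (ii). Now $\int\rho(H_\varepsilon)^3=o(\varepsilon^2)$, and the mean of $H_\varepsilon$ is $O(\varepsilon)$. By (2.1) with $p=3$, $\int|H_\varepsilon|^3=o(\varepsilon^2)$. Together with (4.1) this gives
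$$\|PH_\varepsilon\|_2^2\le\|PH_\varepsilon\|_1^{1/2}\|H_\varepsilon\|_3^{3/2}=o(\varepsilon^2).$$
Hence $w_\varepsilon=u_\varepsilon-u$ and $Lw_\varepsilon$ both tend to zero in $L^2$.

For every $\gamma>0$, both $Q(H)-W(H)$ and $|G(H)-PH-B(H)|$ are at most $\gamma|H|^2+C_\gamma|H|^3$ on $M$. Take $\sigma$ as in Lemma 3.4 (a) and put $q(x,H)=Q(H)+\sigma(x)\cdot B(H)$. Then (4.2) yields
$$E_\varepsilon(u_\varepsilon)\ge\Phi(u,\sigma)+\int q(x,\nabla w_\varepsilon)-o(1).$$
It remains to show that the lower limit of the last integral is nonnegative.

Fix $\gamma>0$ and $x_0\in\overline\Omega$. Since $q(x_0,\cdot)\ge0$ on $\Lambda$, compactness gives a constant $C'$ such that
$$q(x_0,Z)\ge-\gamma|Z|^2-C'|PZ|^2\qquad\text{if }\operatorname{rank}Z\le1 .$$
By Plancherel's theorem,
$$\int q(x_0,\nabla w)\ge-\gamma\|\nabla w\|_2^2-C'\|Lw\|_2^2,\qquad w\in H_0^1(\Omega;\mathbb R^n).\tag{4.3}$$

Choose finitely many smooth $\chi_i$ with $\sum\chi_i^2=1$ on $\overline\Omega$ such that $\sigma$ oscillates by at most $\gamma$ on each support. For a free body, arrange also that each support lies in $\Omega$ or misses $\operatorname{supp}\sigma$. On supports of the second kind, $q=Q\ge0$.

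For the other indices, freeze $\sigma$ and apply (4.3) to $\chi_iw_\varepsilon$. Its gradient differs from $\chi_i\nabla w_\varepsilon$ by $o(1)$ in $L^2$. Summation gives $\liminf\int q(x,\nabla w_\varepsilon)\ge-C\gamma$, with $C$ independent of $\gamma$. ■

**5. The upper bound.** In this section (A.5) and (A.6) are assumed. Fix $R>0$ such that the ball $|p-z|\le R$ lies in $O$, and let $h_1$ be the maximum of $h$ on this ball.

The first lemma passes from the supremum over stresses to a second-order displacement $v$.

LEMMA 5.1. *Let $u\in K\cap\mathcal V$, $J(u)<\infty$ and $0<\gamma<1$. There are $\theta\in(1-\gamma,1)$ and $v\in\mathcal V$ such that $\beta=B(\sqrt\theta\,\nabla u)+z+Lv$ satisfies*
$$\beta(\overline\Omega)\subset O,\qquad\int h(\beta)\le J(u)+\gamma .$$

Proof. On $L^1(\Omega;N)$ consider the proper, nonnegative, convex function
$$j(b)=\inf_{v\in\mathcal V}\int h(z+b+Lv).$$
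The conjugate of $\int h$ on $L^1$ is $\int h^*$ on $L^\infty$, [15]. Therefore
$$j^*(\sigma)=\int[\psi(\sigma)-\sigma\cdot z]\ \text{ if }\sigma\in\Sigma,\qquad j^*(\sigma)=\infty\ \text{ otherwise}.\tag{5.1}$$
Put $b=B(\nabla u)$. Then $j^{**}(b)=J(u)$. Since $j^{**}$ is the lower semicontinuous hull of $j$, [7], there are $b_k\in L^1$ and $v_k\in\mathcal V$ such that
$$b+Lv_k-b_k\to0\ \text{ in }L^1,\qquad\limsup\int h(z+b_k)\le J(u).$$

Set
$$\zeta=b+L(tT_tv_k)-T_tb_k=(b-T_tb)+T_t(b+Lv_k-b_k).$$
The first term on the right tends to zero uniformly on $\overline\Omega$ as $t\to1$. For fixed $t$, so does the second as $k\to\infty$. By Jensen's inequality, $h(z+T_tb_k)$ is finite at every point and
$$\int h(z+T_tb_k)\le t^n\int h(z+b_k)+h(z)|1-t^n||\Omega| .$$

For $v=\theta tT_tv_k$ we have
$$\beta=\theta(z+T_tb_k)+(1-\theta)\Big(z+\frac{\theta\zeta}{1-\theta}\Big).$$
Choose first $\theta$ with $(1-\theta)h_1|\Omega|\le\gamma/2$. Then choose $t$, and finally $k$, so that $|\zeta|\le(1-\theta)R$ and $\int h(z+T_tb_k)\le J(u)+\gamma/2$. Convexity gives both assertions. ■

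A Lipschitz map is called *piecewise affine* on an open set $U$ if it is affine on each of countably many disjoint open sets covering $U$ up to a null set.

LEMMA 5.2. *Let $\Theta\subset O$ be compact and $\gamma>0$. There are $\delta,c_1>0$ with the following property. Let $U$ be bounded and open, $|H|\le\delta$, $0<\tau\le\delta$ and $p\in\Theta$. Then there are $g\in N$ with $|g|\le c_1$ and a Lipschitz map $\varphi$ on $\mathbb R^n$, piecewise affine on $U$ and zero outside $U$, such that*
$$|\nabla\varphi|\le c_1\tau,\qquad|G(H+\nabla\varphi)-G(H)-\tau^2(g-p)|\le\gamma\tau^2\quad\text{a.e. in }U,\tag{5.2}$$
$$\tau^{-2}\int_UQ(\nabla\varphi)+|U|\psi^*(g)\le|U|(h(p)+\gamma).\tag{5.3}$$
*Moreover, $\|\varphi\|_\infty$ can be taken arbitrarily small.*

Proof. Cover $\Theta$ by finitely many simplices in $O$ on each of which $h$ oscillates by at most $\gamma/4$. At each vertex choose, by (3.3), a list which realizes (3.2) up to $\gamma/4$. Let $Z_1,\dots,Z_k\in\Lambda$ be all these lists joined together. Taking convex combinations, we find for each $p\in\Theta$ numbers $\lambda_i\in[0,1]$ such that
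$$g=p+\sum\lambda_i^2B(Z_i)\quad\text{satisfies}\quad\psi^*(g)+\sum\lambda_i^2Q(Z_i)\le h(p)+\gamma/2.\tag{5.4}$$

Consider one index $i$ and a small matrix $H'$. By (A.5) there is $Z'=a\otimes\xi_1\in\Lambda(H')$ close to $Z_i$, with $|\xi_1|=1$. Since $DG(H')Z'=0$,
$$G(H'\pm\tau\lambda_iZ')-G(H')=\tau^2\big(\lambda_i^2B(Z_i)+o(1)\big)\qquad\text{as }(H',\tau)\to0,$$
uniformly in $\lambda_i$. Complete $\xi_1$ to an orthonormal basis and consider the map
$$x\mapsto\tau\lambda_i\Big(1-|\xi_1\cdot x|-\kappa\sum_{l\ge2}|\xi_l\cdot x|\Big)_+a,\qquad\kappa>0.$$
Its support is a polytope, on which its gradient lies within $C\kappa\tau$ of $\pm\tau\lambda_iZ'$.

By Vitali's theorem, any bounded open set can be filled, up to a null set, with small disjoint homothetic copies of this polytope. Rescaling the map on each copy gives a uniformly small piecewise affine $\varphi_i$ which vanishes outside the set. If $|H'|$, $\tau$ and $\kappa$ are small enough, then a.e. in the set $|\nabla\varphi_i|\le(|Z_i|+1)\tau$ and
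$$|G(H'+\nabla\varphi_i)-G(H')-\tau^2\lambda_i^2B(Z_i)|+|Q(\nabla\varphi_i)-\tau^2\lambda_i^2Q(Z_i)|\le\frac{\gamma\tau^2}{2k}.$$

Apply this for $i=1,\dots,k$ in turn, on every piece where $H'=H+\sum_{l<i}\nabla\varphi_l$ is constant. This is possible for small $\delta$, because $|H'|\le C\delta$. The sum $\varphi=\sum\varphi_i$ satisfies (5.2). Each $\nabla\varphi_i$ has mean zero on the preceding pieces, so $\int_UQ(\nabla\varphi)=\sum\int_UQ(\nabla\varphi_i)$. Now (5.3) follows from (5.4). ■

We next remove the error in (5.2) by iteration. This is what permits exact constraints.

LEMMA 5.3. *Let $u\in K\cap\mathcal V$ and $v\in\mathcal V$, and suppose that $\beta=B(\nabla u)+z+Lv$ maps $\overline\Omega$ into $O$. For every $\gamma>0$ there are $u_\varepsilon\in V$, bounded in $W^{1,\infty}$ and tending uniformly to $u$, such that*
$$\limsup E_\varepsilon(u_\varepsilon)\le\int[Q(\nabla u)+h(\beta)]+\gamma .$$

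Proof. Choose $s\in(0,1)$ so small that $p=(\beta-sz)/(1-s)$ maps $\overline\Omega$ into $O$ and
$$(1-s)\int h(p)+sh_1|\Omega|\le\int h(\beta)+\gamma/2 .\tag{5.5}$$
Let $\Theta\subset O$ be a compact set containing the ball of radius $R$ about $z$ and a neighbourhood of $p(\overline\Omega)$. We use Lemma 5.2 with this $\Theta$ and with tolerance
$$\gamma'=\min\{Rs/2,\ \gamma/(2|\Omega|)\}.$$
Put $s_0=1-s$, $s_k=2^{-k}s$ for $k\ge1$, and $\bar s_k=\sum_{i>k}s_i$. Then $\sum s_k=1$ and $\sum\sqrt{s_k}<\infty$.

Let $w\in V$ be a piecewise affine interpolant of $u+\varepsilon v$ with error at most $\varepsilon^2$ in $W^{1,\infty}$. Put $H_0=H_\varepsilon(w)$. Since $Lu=0$, we have $\varepsilon^{-2}G(H_0)\to\beta$ uniformly.

We construct piecewise constant fields $H_k,g_k,p_k$ such that
$$\varepsilon^{-2}G(H_k)=\sum_{i<k}s_ig_i+s_kp_k+\bar s_kz,\tag{5.6}$$
where $p_0\in\Theta$ and $|p_k-z|\le R$ for $k\ge1$. For $k=0$ this identity defines $p_0$, which tends uniformly to $p$.

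Suppose that (5.6) holds for $k$. On every piece apply Lemma 5.2 to $H_k$, $p_k$ and $\tau=\varepsilon\sqrt{s_k}$. We obtain $g_k$ and $\varphi_k$, and we take $\|\varphi_k\|_\infty\le2^{-k}\varepsilon^2$. For $H_{k+1}=H_k+\nabla\varphi_k$, (5.2) gives
$$\varepsilon^{-2}G(H_{k+1})=\sum_{i\le k}s_ig_i+\bar s_kz+\zeta_k,\qquad|\zeta_k|\le\gamma's_k\le Rs_{k+1}.$$
This is (5.6) for $k+1$, with $p_{k+1}=z+\zeta_k/s_{k+1}$. All the steps are legitimate for small $\varepsilon$, because
$$|H_k|\le|H_0|+c_1\varepsilon\sum_i\sqrt{s_i}\le C\varepsilon .$$

Put $u_\varepsilon=w+\varepsilon^{-1}\sum\varphi_k$. The series converges in $W^{1,\infty}$. The maps $u_\varepsilon\in V$ are uniformly Lipschitz and tend uniformly to $u$. Letting $k\to\infty$ in (5.6), we obtain
$$\varepsilon^{-2}G(H_\varepsilon(u_\varepsilon))=\sum s_kg_k .$$
By convexity and lower semicontinuity, $\psi^*(\sum s_kg_k)\le\sum s_k\psi^*(g_k)$. As in Lemma 5.2,
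$$\int Q(H_\varepsilon(u_\varepsilon))=\int Q(H_0)+\sum\int Q(\nabla\varphi_k).$$
Taylor's formula for $W$ and (5.3) now give
$$E_\varepsilon(u_\varepsilon)\le\int Q(\nabla u)+\sum_ks_k\int(h(p_k)+\gamma')+o(1).$$
Since $p_0\to p$ uniformly and $h(p_k)\le h_1$ for $k\ge1$, the assertion follows from (5.5). ■

Proof of Theorem 3.2 (iii). If $E(u)=\infty$, any smooth approximation obeying the required bound will do, by (ii).

Let $E(u)<\infty$. Apply Lemma 5.1, and then Lemma 5.3 to $\sqrt\theta\,u$. If $u\notin\mathcal V$, apply Lemma 3.4 (b) first. Each family so obtained has $\|H_\varepsilon\|_\infty=O(\varepsilon)$. A diagonal choice gives
$$u_\varepsilon\to u\ \text{ in }L^2,\qquad\|H_\varepsilon(u_\varepsilon)\|_\infty\le\delta_\varepsilon,\qquad\limsup E_\varepsilon(u_\varepsilon)\le E(u).$$
For $|H|\le\delta_\varepsilon$ we have $W(H)\ge c_0|H^s|^2-o(1)|H|^2$. Korn's inequality shows that $u_\varepsilon$ is bounded in $V$. Hence $u_\varepsilon\rightharpoonup u$, and (ii) completes the proof. ■

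**6. An existence theorem.** Below, $Q(\cdot,\cdot)$ and $B(\cdot,\cdot)$ denote the symmetric bilinear maps associated with $Q$ and $B$.

THEOREM 6.1. *Let the body be clamped, let* (A.5)–(A.7) *hold, let $f\in V^*$, and let $\delta_\varepsilon$ be as in Theorem 3.2. Then the infima of $E_\varepsilon-f$ under the restriction $\|\rho(H_\varepsilon(u))\|_\infty\le\delta_\varepsilon$ converge to $\min(E-f)$. Every sequence realizing these infima up to $o(1)$ has a subsequence converging weakly to a minimizer of $E-f$.*

*If $S\cap D(\psi)$ is bounded, then for every minimizer $u$ there is $\sigma$ such that*
$$\begin{aligned}&(u,\sigma)\in K\times\Sigma,\\
&2\int\big[Q(\nabla u,\nabla v-\nabla u)+\sigma\cdot B(\nabla u,\nabla v-\nabla u)\big]\ge\langle f,v-u\rangle,&&\forall v\in K,\\
&\int\big[\psi(\eta)-\psi(\sigma)-(\eta-\sigma)\cdot(B(\nabla u)+z)\big]\ge0,&&\forall\eta\in\Sigma .\end{aligned}\tag{6.1}$$

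Proof. The mean of $H_\varepsilon(u)$ is $\varepsilon^2z$, so (2.1) gives $\|\nabla u\|_2^2\le CE_\varepsilon(u)$. Also $E(0)\le h(z)|\Omega|<\infty$. By Theorem 3.2 (iii), the upper limit of the infima is at most $\inf(E-f)$. Almost minimizers are therefore bounded, and Theorem 3.2 (ii) gives the first two assertions.

If $S\cap D(\psi)$ is bounded, then $j^{**}$ is Lipschitz on $L^1$ by (5.1). The continuous convex function
$$K\ni w\mapsto2\int Q(\nabla u,\nabla w)-\langle f,w\rangle+j^{**}\big(B(\nabla u)+2B(\nabla u,\nabla w)\big)$$
differs from $(E-f)(u+w)$ by a constant plus $O(\|w\|_V^2)$. It is therefore minimal at $0$. The subdifferential chain rule, [7], gives $\sigma\in\partial j^{**}(B(\nabla u))$ satisfying the first inequality. By (5.1), this inclusion means that $\sigma\in\Sigma$ and that the second inequality holds. ■

System (6.1) has the two-constraint structure of the system in [13]. Here, however, the coupling is quadratic, and the restriction $\sigma\in S$ is present even when $\psi=0$.

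**7. Validity of the linear theory.** In this section $z=0$ and the strains are unrestricted.

DEFINITION 7.1. The linear theory is *valid* if $E^0$ is the sequential weak Γ-limit of $E_\varepsilon$ in $V$.

By Theorem 3.2 (i), this means that each $u\in K$ is a weak limit of maps $u_\varepsilon$ with $E_\varepsilon(u_\varepsilon)\to\int Q(\nabla u)$.

PROPOSITION 7.2. *Let $\psi(\sigma)=o(|\sigma|)$ at $0$. If the linear theory is valid, then*
$$\int\sigma\cdot B(\nabla u)=0\quad\text{for all }u\in K\text{ and all }\sigma\in L^\infty(\Omega;N)\text{ with }L^*\sigma=0.\tag{7.1}$$
*Under* (A.5) *and* (A.6) *this condition is also sufficient.*

Proof. Validity implies $E^r=E^0$. Test this equality with $\lambda\sigma$ and let $\lambda\to0$ from both sides. Conversely, (7.1) gives (A.7) and $E=E^0$, so Theorem 3.2 applies. ■

Consider the two constraints given near $0$ by
$$G_{\rm vol}(H)=\tfrac1n(\det(I+H)-1)I,\qquad G_e(H)=\big(1-|(I+H)^{-T}e|\big)\,e\otimes e,\quad|e|=1.$$
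The first preserves volume. The second preserves the distance between neighbouring material planes orthogonal to $e$. We say that two constraints *agree to second order* if they have the same $N$ and the same $B$ on $\operatorname{Ker}P$.

THEOREM 7.3. *Let $\dim N=1$.*

(i) *For a free body the linear theory is valid.*

(ii) *For a clamped body it is valid if $G$ coincides near $0$ with $G_{\rm vol}$ or some $G_e$. If $\psi^*$ is finite, agreement to second order suffices.*

(iii) *If $\psi(\sigma)=o(|\sigma|)$ at $0$ and the linear theory is valid for a clamped body, then $G$ agrees to second order with $G_{\rm vol}$ or some $G_e$.*

Proof. Let $N=\mathbb Rc$ and $B_c=c\cdot B$. By objectivity, $G(H)=G(U-I)$ near $0$, where
$$U=\big((I+H)^T(I+H)\big)^{1/2}=I+H^s+\tfrac12H^TH-\tfrac12(H^s)^2+O(|H|^3).$$
Hence $B_c(H)-\frac12c\cdot H^TH$ depends only on $H^s$. If $a,\xi$ are orthonormal eigenvectors of $c$, then $a\otimes\xi$ and $\xi\otimes a$ belong to $\Lambda$, and
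$$B_c(a\otimes\xi)-B_c(\xi\otimes a)=\tfrac12(\xi\cdot c\xi-a\cdot ca).$$
Consequently,
$$B=0\text{ on }\Lambda\quad\Longrightarrow\quad N=\mathbb RI.\tag{7.2}$$

(i) A self-stress $\lambda(x)c$, extended by zero, satisfies $c\nabla\lambda=0$ in $\mathbb R^n$ and so vanishes. Thus $\Sigma=\{0\}$, (A.7) holds, and $E=E^0$ for every prestrain.

If $N\ne\mathbb RI$, then $O\ne\emptyset$ by (7.2), (3.2) and (3.3). Hypothesis (A.5) holds by Proposition 3.3. Apply Theorem 3.2 (iii) with a prestrain $z'\in O$, and replace the resulting $u_\varepsilon$ by $u_\varepsilon+\varepsilon z'x$.

If $N=\mathbb RI$, the constraint reads $\operatorname{tr}H+\Psi(H)=0$, where $\Psi$ is $C^2$ near $0$, $\Psi(0)=0$ and $D\Psi(0)=0$. Let $\Pi\colon C^{0,1/2}(\overline\Omega)\to C^{1,1/2}(\overline\Omega;\mathbb R^n)$ be a bounded right inverse of the divergence, obtained by extension followed by the gradient of the Newtonian potential. For $u\in K\cap\mathcal V$ and small $\varepsilon$, the map
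$$g\mapsto-\Psi(\varepsilon\nabla u+\nabla\Pi g)$$
is a contraction of a ball of radius $C\varepsilon^2$ in $C^{0,1/2}(\overline\Omega)$. Its fixed point gives maps $u_\varepsilon=u+\varepsilon^{-1}\Pi g$ which satisfy the constraint exactly and tend to $u$ in $C^1$. The density of $K\cap\mathcal V$ in $K$ completes the argument.

(ii) Let $u\in K\cap\mathcal V$, let $y_\varepsilon$ be its flow at time $\varepsilon$, and put $u_\varepsilon=(y_\varepsilon-x)/\varepsilon$. Then $u_\varepsilon\in\mathcal V$ and $u_\varepsilon\to u$ in $C^1$.

If $N=\mathbb RI$, the flow preserves volume. If $N=\mathbb R\,e\otimes e$, then $\partial_e(u\cdot e)=0$, so $u\cdot e=0$ and $(\nabla y_\varepsilon)^Te=e$. Thus $G_{\rm vol}$, respectively $G_e$, vanishes at $\varepsilon\nabla u_\varepsilon$. Agreement to second order gives $G(\varepsilon\nabla u_\varepsilon)=o(\varepsilon^2)$ uniformly. Under either hypothesis $E_\varepsilon(u_\varepsilon)\to E^0(u)$, and we conclude by density.

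(iii) By (7.1), $\int B_c(\nabla u)=0$ on $K$. Let $c\xi\ne0$ and $a\cdot c\xi=0$, and choose a skew matrix $A$ with $Ac\xi=a$. Since $cAc$ is skew, $Ac\nabla\phi\in K$ for every $\phi\in C_c^\infty(\Omega)$. Take $\phi=k^{-2}\chi(x)\cos(k\xi\cdot x)$ with $0\ne\chi\in C_c^\infty(\Omega)$ and let $k\to\infty$. We obtain
$$B_c(a\otimes\xi)=0\qquad\text{if }c\xi\ne0,\ a\cdot c\xi=0.\tag{7.3}$$

If $\operatorname{rank}c\ge2$, these matrices are dense in $\Lambda$, and (7.2) gives $N=\mathbb RI$. Otherwise $N=\mathbb R\,e\otimes e$. By (ii) with $\psi=0$, the model constraint with the same $N$ also satisfies (7.3). The difference of the two forms $B_c$ is therefore a quadratic form $q(H^s)$ vanishing on the matrices in (7.3). We must show that it vanishes on $\operatorname{Ker}P$.

We use the fact that a quadratic form vanishing on a family of vectors and on their differences vanishes on their span. For any orthonormal system,
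$$e_i\otimes e_i-e_l\otimes e_l=\big((e_i+e_l)\otimes(e_i-e_l)\big)^s.$$
If $N=\mathbb RI$, it follows that $q$ vanishes on the traceless diagonal matrices in every orthonormal basis, as required.

If $N=\mathbb R\,e\otimes e$, write a symmetric element of $\operatorname{Ker}P$ as $X+(y\otimes e)^s$, where $X$ is a symmetric matrix on $e^\perp$ and $y\in e^\perp$. Accordingly, $q=q_1(X)+q_2(X,y)+q_3(y)$ with $q_2$ bilinear. Take $a,\xi'\in e^\perp$ and $\xi=\xi'+\lambda e$ in (7.3). Comparing powers of $\lambda$ gives
$$q_1((a\otimes\xi')^s)=0,\qquad q_2((a\otimes\xi')^s,a)=0,\qquad q_3(a)=0.$$
Diagonalization gives $q_1=0$ as before. The trilinear form $q_2((a\otimes\xi')^s,y)$ is symmetric in $(a,\xi')$ and skew in $(a,y)$, so it vanishes. Hence $q=0$ on $\operatorname{Ker}P$. ■

**8. Examples.** Let the body be clamped, let $\psi=0$, and let $Q(H)=\mu|H^s|^2+\frac\lambda2(\operatorname{tr}H)^2$ with $\mu>0$, $\lambda\ge0$. In each example (A.5)–(A.7) hold by Proposition 3.3.

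EXAMPLE 8.1. For inextensible fibres, $G(H)=\frac12(|(I+H)e|^2-1)\,e\otimes e$. Take $z=-m\,e\otimes e$ with $m>0$. We have $B(H)=\frac12|He|^2e\otimes e$. On $\Lambda$, $Q(Z)\ge\frac\mu2|Ze|^2$, with equality for $Z=a\otimes e$, $a\perp e$. Hence
$$S=\{\tau\,e\otimes e:\ \tau\ge-\mu\}.$$
The fibres cannot carry a compression exceeding the shear modulus, which agrees with Rosen's microbuckling load, [16].

The self-stresses are the fields constant on each chord of $\Omega$ parallel to $e$. For $u\in K$ we obtain
$$E(u)=\int\Big[Q(\nabla u)+\mu\big(m-\tfrac12|\partial_eu|^2\big)\Big]$$
if the mean of $|\partial_eu|^2$ on almost every chord is at most $2m$. Otherwise $E(u)=\infty$.

EXAMPLE 8.2. Bell's constraint, [2], is $G(H)=\frac1n(\operatorname{tr}U-n)I$. Its formal linearization is $\operatorname{div}u=0$, as for an incompressible body. Take $z=-\frac mnI$ with $m>0$. Here
$$B(H)=\tfrac1{2n}|H^a|^2I,\qquad S=\{pI:\ p\ge-2\mu\}.$$
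The self-stresses are constant, and for $u\in K$
$$\Phi(u,pI)=\tfrac\mu2\|\nabla u\|_2^2+p\big(\tfrac14\|\nabla u\|_2^2-m|\Omega|\big).$$
Thus $E(u)=2\mu m|\Omega|$ if $\|\nabla u\|_2^2\le4m|\Omega|$, and $E(u)=\infty$ otherwise. The limit body has no stiffness inside this ball and locks on its boundary.

EXAMPLE 8.3. Let the constraint be $(I+H)e_1\cdot(I+H)e_2=0$, which preserves a right angle. Then $B(a\otimes\xi)$ is proportional to $|a|^2\xi_1\xi_2$, which takes both signs on $\Lambda$. Hence $S$ is a bounded segment, and all of Theorem 6.1 applies with $z=0$. By Theorem 7.3 the linear theory is not valid.

Remark 8.4. The smallness of strains cannot be omitted from Theorem 3.2 (ii). Take $G$ from Example 8.1, a finite continuous $W$, the indicator $\psi$ of the unit ball, and $z=-2e\otimes e$, so that $G(z)=0$. Consider fine layers orthogonal to $e$, with $H=z$ on a volume fraction $\varepsilon^2$ and $H=0$ elsewhere. If the period is small enough, cutting off the corresponding $u$ near $\partial\Omega$ costs at most a constant times the measure of the boundary layer.

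This gives $u_\varepsilon\rightharpoonup0$ with $E_\varepsilon(u_\varepsilon)\to W(z)|\Omega|$, whereas $E(0)=h(z)|\Omega|>0$. The value $W(z)$ can be made arbitrarily small without changing $W$ near $0$. For unrestricted strains, therefore, no formula involving only $Q$, $B$, $P$, $\psi$ and $z$ can give the limit in general. We have not determined that limit. Under (A.5)–(A.7), Theorem 3.2 places it between $E^r$ and $E$.

**References**

[1] D. N. Arnold, R. S. Falk, *Well-posedness of the fundamental boundary value problems for constrained anisotropic elastic materials*, Arch. Rational Mech. Anal. 98 (1987), 143–165.

[2] M. F. Beatty, M. A. Hayes, *Deformations of an elastic, internally constrained material, Part 1*, J. Elasticity 29 (1992), 1–84.

[3] R. Connelly, W. Whiteley, *Second-order rigidity and prestress stability for tensegrity frameworks*, SIAM J. Discrete Math. 9 (1996), 453–491.

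[4] S. Conti, F. Maggi, S. Müller, *Rigorous derivation of Föppl's theory for clamped elastic membranes leads to relaxation*, SIAM J. Math. Anal. 38 (2006), 657–680.

[5] S. Conti, B. Schweizer, *Rigidity and Gamma convergence for solid-solid phase transitions with SO(2) invariance*, Comm. Pure Appl. Math. 59 (2006), 830–868.

[6] G. Dal Maso, M. Negri, D. Percivale, *Linearized elasticity as Γ-limit of finite elasticity*, Set-Valued Anal. 10 (2002), 165–183.

[7] I. Ekeland, R. Temam, *Convex analysis and variational problems*, North-Holland, 1976.

[8] G. Friesecke, R. D. James, S. Müller, *A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity*, Comm. Pure Appl. Math. 55 (2002), 1461–1506.

[9] A. Hoger, B. E. Johnson, *Linear elasticity for constrained materials: general theory*, J. Elasticity 38 (1995), 95–120.

[10] M. Jesenko, B. Schmidt, *Geometric linearization of theories for incompressible elastic materials and applications*, arXiv:2004.11271.

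[11] E. Mainini, D. Percivale, *Linearization of elasticity models for incompressible materials*, arXiv:2004.09286.

[12] S. Müller, V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math. 157 (2003), 715–742.

[13] Z. Naniewicz, *A dual method for some class of systems of variational inequalities*, Ann. Polon. Math. 45 (1985).

[14] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954), 383–396.

[15] R. T. Rockafellar, *Integrals which are convex functionals*, Pacific J. Math. 24 (1968), 525–539.

[16] B. W. Rosen, *Mechanics of composite strengthening*; In: *Fiber composite materials*, American Society for Metals, 1965, 37–75.

[17] L. Tartar, *Compensated compactness and applications to partial differential equations*; In: *Nonlinear analysis and mechanics: Heriot-Watt Symposium IV*, Pitman, 1979, 136–212.

[18] I. Tobasco, *Curvature-driven wrinkling of thin elastic shells*, Arch. Rational Mech. Anal. 239 (2021), 1211–1325.

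[19] C. Woźniak, *Constrained continuous media*, Parts I–III, Bull. Acad. Polon. Sci., Sér. Sci. Techn. 21 (1973).
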